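\documentclass[twoside,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{jmlr2e}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\ShortHeadings{On the Limits of Sum-of-Squares on Sparse Regular Graphs}{}
\firstpageno{1}

\begin{document}

\title{On the Limits of Sum-of-Squares on Sparse Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semidefinite relaxations are used both to find communities in a graph and to
certify that it has none. On random graphs of bounded degree, sharp limits on
such certificates have been known only for the lowest levels of the
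sum-of-squares hierarchy. In this paper, we treat all constant levels and every
degree $d\ge3$. We prove that the local statistics of a Markov planted model,
such as a block model, can be refuted at a constant level on a random
$d$-regular graph if and only if the model lies above the Kesten--Stigum
threshold. The same holds on every nearly Ramanujan graph of large girth. It
follows that no constant level improves the spectral bound on the maximum cut
fraction by more than $1/d$, and that no constant level improves it at all
exactly when $d-1$ is an odd square. We obtain similar results for bisections
and independent sets. The proof transfers positivity from the infinite tree to
the graph through a polynomial filter.
\end{abstract}

\begin{keywords}
sum-of-squares, community detection, Kesten--Stigum threshold, Ramanujan graphs
\end{keywords}

\section{Introduction}

A sparse random graph has no real communities, but it can be hard to certify
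this. For block models, \citet{decelle} predicted that efficient algorithms can
tell a planted partition from pure noise only above the Kesten--Stigum (KS)
threshold. The sum-of-squares (SoS) hierarchy is a standard test of such
predictions. Its level $D$ reasons about polynomials of degree $2D$ in the
unknown labels, and is a semidefinite program (SDP) of polynomial size when $D$
is constant.

Much is known about the first level. \citet{ms} found its value for cut
problems on random regular graphs, and \citet{bkm} did so for colouring.
\citet{fm} compared it with local algorithms, and suggested that SDP
hierarchies also fail to exploit non-local information. \citet{bmr} introduced
SDPs that try to refute the local statistics of a planted model, and proved
that they fail below the KS threshold of the regular block model. Their lower
bound allows statistics of any constant radius, but has degree two in the
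labels. Using equitable block models and random lifts, \citet{bbkmw} and
\citet{ky} gave evidence that spectral certificates for cuts, colourings and
independent sets are hard to improve substantially.

Far less is known about higher levels. Pseudo-calibration \citep{barak} has given
strong lower bounds for dense models \citep{ghosh} and for graphs of at least
polylogarithmic degree \citep{jones}. For bounded degree, \citet{mrx} showed that
level two nearly matches the spectral bound for the maximum cut when $d$ is
large. \citet{kpx} showed that level $D$ has value $\Omega(n/(\sqrt d\,D^4))$ for
independent sets in $G(n,d/n)$, when $d$ is large in terms of $D$. To our
knowledge, two questions have remained open. Can some constant level cross the
KS threshold on a random regular graph? Can some constant level improve the
leading constant in the spectral bound for cuts or independent sets?

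\subsection*{Contributions}

We answer both questions in the negative. Theorem~\ref{th:main} shows that, for
every $d\ge3$ and every constant level, SoS cannot refute the local statistics
of an edge-Markov model at or below the KS threshold. The threshold is sharp.
The theorem uses only the girth and the spectrum of the graph, so it also
applies to the explicit non-bipartite graphs of \citet{lps}.
Corollary~\ref{cor:reg} deduces the value of every constant level for the maximum
cut, bisection and independent set problems. The value is exact for infinitely
many $d$, and has the right leading constant as $d\to\infty$.
Corollary~\ref{cor:er} carries the lower bounds for cuts and independent sets to
$G(n,d/n)$. In particular, it replaces the factor $\Omega(D^{-4})$ above by
$2-o_d(1)$, uniformly over constant $D$.

Like pseudo-calibration, our construction truncates an expansion of the planted
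model. Pseudo-moments given by sums over forests also appear in
\citet{kunisky}. Our proof of positivity does not factor the moment matrix by
hand. On the infinite tree the planted model is a true distribution, so its
moment matrix has a square root. We approximate this root by a polynomial with
exponentially small error, and show that moving the error to the graph costs
only a polynomial factor. The norm estimate behind this is a form of the
inequality of \citet{haagerup}, and removing a polynomial loss by taking high
powers is a classical device \citep{chh}. Replacing a spectral function by a
polynomial, with error controlled uniformly on the spectrum, is standard in
graph filtering \citep{tremblay,pydi}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We fix $d\ge3$ and write $b=d-1$. The infinite $d$-regular tree is $\T$. For a
$d$-regular graph $G$ with vertex set $V$, $|V|=n$, the adjacency matrix is $A$,
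and $\lambda(G)$ is the norm of $A$ on $\one^\perp$. We use $\norm{\cdot}$ for
Euclidean and operator norms. For a forest $\alpha$, $|\alpha|$ is its number of
edges. The set of colours $\Sigma$ has size $q\ge2$. Constants $C$ may change from
line to line. They may depend on $d$, $q$, the level $D$, and the planted model
and its noise rate, but never on the graph. Dependence on a size parameter $L$ is
shown as $C_L$.

\subsection{Random Regular Graphs and Planted Models}

We call $G$ \emph{$(g,\eta)$-good} if its girth exceeds $g$ and
$\lambda(G)\le2\sqrt b+\eta$.

\begin{lemma}[Random Graphs are Nearly Good]\label{lem:good}
Fix $g\ge2$ and $\eta>0$. With high probability, a uniformly random $d$-regular
graph differs in $o(n)$ edges from a $(g,\eta)$-good graph on the same vertices.
The same holds for the configuration multigraph.
\end{lemma}

\begin{proof}
The configuration multigraph has girth above $g$ with probability bounded away
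from zero, and it is uniform conditionally on being simple \citep{bollobas}. A
uniform graph has $\lambda(G)\le2\sqrt b+\eta$ with high probability
\citep{friedman}. So the edit distance $X$ to the set of good graphs is zero with
probability bounded away from zero. A switching changes $X$ by at most $4$, hence
$\Pr(|X-\E X|\ge t)\le2e^{-t^2/(16dn)}$ \citep[Theorem 2.19]{wormald}. Thus
$\E X=O(\sqrt n)$, and $X\le n^{2/3}$ with high probability in both models.
\end{proof}

We describe a planted model by its local limit. A \emph{process} is a probability
measure $\mu$ on $\Sigma^{\T}$ that is invariant under all automorphisms of $\T$.
It is \emph{edge-Markov} if the two sides of any edge are independent given the
colours at its two ends. Let $\pi$ be the law of that pair of colours. The
successive pairs along a path then form a stationary Markov chain on the support
of $\pi$. Let $P$ be its transition matrix, and define
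\[
\theta(\mu)=\text{spectral radius of }P-\one\pi^\top .
\]
The KS threshold is $b\,\theta(\mu)^2=1$.

There are two main examples. In the \emph{regular block model}, colours are
broadcast along the tree by a stationary reversible Markov chain, and
$\theta(\mu)$ is the second largest modulus of an eigenvalue of that chain. The
\emph{equitable model} is given by a nonnegative integer matrix $Q$ with row sums
$d$, and a positive probability vector $p$ with $p_aQ_{ac}=p_cQ_{ca}$. The root
has colour law $p$. Each vertex of colour $a$ has exactly $Q_{ac}$ neighbours of
colour $c$, arranged uniformly given the colour of its parent. If $Q$ is the
adjacency matrix of a graph, this is the local limit of its random lifts.

\begin{lemma}[Equitable Models]\label{lem:eq}
If all eigenvalues of $Q$, apart from one copy of $d$, lie in
$[-2\sqrt b,2\sqrt b]$, then $b\,\theta(\mu)^2\le1$.
\end{lemma}

\begin{proof}
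This is the usual Ihara--Bass computation. Let $bPf=zf$ with $f\ne0$,
$\pi^\top f=0$ and $z\neq\pm1$. Put $u(a)=\sum_cQ_{ac}f(a,c)$. The eigenvalue
equation reads $zf(a,c)+f(c,a)=u(c)$, so $(z^2-1)f(a,c)=zu(c)-u(a)$. In
particular $u$ is not constant. Summing against $Q_{ac}$ gives $zQu=(z^2+b)u$.
Hence $z^2-\lambda z+b=0$ for some $\lambda\in[-2\sqrt b,2\sqrt b]$, and
$|z|=\sqrt b$.
\end{proof}

\subsection{Sum-of-Squares}

A function on $\Sigma^V$ has \emph{degree} at most $j$ if it is a sum of functions
that each depend on at most $j$ coordinates. A \emph{level-$D$
pseudo-expectation} is a linear functional $\pE$ on functions of degree at most
$2D$, with $\pE1=1$ and $\pE h^2\ge0$ whenever $\deg h\le D$. Thus
$h\mapsto(\pE h^2)^{1/2}$ is a seminorm. A nonnegative function of at most $D$
coordinates is a square, so its pseudo-expectation is nonnegative.

Let $N_r$ be the number of vertices in a ball of radius $r$ in $\T$. A
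\emph{statistic of radius $r$} is a function $\phi$ from colourings of this ball
to $[-1,1]$ that is invariant under its automorphisms. Write $\mu(\phi)$ for its
mean. Let $\phi_v(x)$ be its value on the ball around $v\in V$, or zero if that
ball is not a tree, and let $\phi_G=\frac1n\sum_v\phi_v$.

\begin{definition}[Simulation]\label{def:sim}
Let $D\ge N_r$. A level-$D$ pseudo-expectation on $G$
\emph{$(r,\epsilon)$-simulates} $\mu$ if
$\pE(\phi_G-\mu(\phi))^2\le\epsilon$ for every statistic $\phi$ of radius $r$.
\end{definition}

If such a pseudo-expectation exists, level $D$ cannot prove that every colouring
of $G$ has statistics far from those of $\mu$. This is a mean-square form of the
local statistics constraints of \citet{bmr}.

\subsection{Cumulants and Wick Products}\label{sec:cum}

Fix a basis $\chi_0=1,\chi_1,\dots,\chi_{q-1}$ of $\mathbb R^\Sigma$. A
\emph{literal} is a pair $(v,a)$ with $1\le a<q$, and it stands for the function
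$\chi_a(x_v)$. We call $a$ its label. A \emph{monomial} $S$ is a set of literals at
distinct vertices, and $\chi_S$ is their product. The $\chi_S$ with $|S|\le j$ are
a basis of the functions of degree at most $j$.

Let $E$ be a linear functional on functions of degree at most $2D$ with $E1=1$. It
need not be positive. Let $f_1,\dots,f_m$, $m\le2D$, depend on one coordinate each.
In formal variables with $t_i^2=0$, put $\Lambda(t)=\log E\exp(\sum_it_if_i)$. The
\emph{cumulant} $\kappa(f_1,\dots,f_m)$ and the \emph{Wick product}
$\wick{f_1\cdots f_m}$ are the coefficients of $t_1\cdots t_m$ in $\Lambda(t)$ and
in $\exp(\sum_it_if_i-\Lambda(t))$. Cumulants are multilinear. They vanish when
the arguments split into two nonempty groups over which all moments factor. We
use the following algebraic identities \citep{leonov,giraitis}:
\begin{align}
E\chi_S&=\sum_{\mathcal P}\prod_{U\in\mathcal P}\kappa(U),\label{eq:mom}\\
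\chi_S&=\sum_{U\subseteq S}\wick{\chi_U}\;E\chi_{S\setminus U},\label{eq:inv}\\
E\big[\wick{\chi_S}\,\wick{\chi_{S'}}\big]
 &=\sum_{\mathcal P\text{ two-sided}}\ \prod_{U\in\mathcal P}\kappa(U),\label{eq:wick}\\
\kappa(f,f',f_J)&=\kappa(ff',f_J)-\sum_{I\subseteq J}\kappa(f,f_I)\,\kappa(f',f_{J\setminus I}).\label{eq:ls}
\end{align}
In \eqref{eq:mom}, $\mathcal P$ runs over partitions of $S$. In \eqref{eq:wick}, it
runs over partitions of the disjoint union $S\sqcup S'$ in which every block meets
both $S$ and $S'$. In \eqref{eq:ls}, $f$ and $f'$ depend on the same coordinate,
and $f_J$ is a list of further arguments.

For a nonempty set or tuple $S$ of literals, let $\ell(S)$ be the least number of
edges of a connected subgraph containing its vertices. If the girth exceeds
$2\ell(S)$, this subgraph is a unique tree. The \emph{type} of $S$ is the
isomorphism class of that tree, marked with the labels of $S$ and, for a tuple,
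with their positions.

A \emph{table} $\sk$ is a real function on the types of monomials with at most $2D$
literals. It has \emph{range} $L$ if it vanishes on types with more than $L$ edges.
Using its values as the cumulants in \eqref{eq:mom} defines a functional $E_\sk$ on
$\T$. A table of range $L$ also defines $E_\sk$ on any graph of girth above $2L$,
with $\kappa(U)=0$ for monomials with $\ell(U)>L$.

\section{Positivity on the Tree and on the Graph}\label{sec:blocks}

This section develops the tools for our construction. Section~\ref{sec:shapes}
introduces matrices that can be evaluated on both $\T$ and $G$.
Section~\ref{sec:transfer} shows that their positivity passes from $\T$ to $G$, up
to an explicit defect. Section~\ref{sec:planted} shows that the planted model gives
a positive matrix of this kind.

\subsection{Shape Matrices}\label{sec:shapes}

Our matrices have rows and columns indexed by tuples of at most $D$ literals, in
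which vertices may repeat. A \emph{shape} $\alpha$ is a finite forest of maximum
degree at most $d$, with a tuple of \emph{row terminals} and a tuple of
\emph{column terminals}. Each is a tuple of at most $D$ literals on the vertices of
$\alpha$. We require that every leaf carries a terminal, and that every component
carries both a row terminal and a column terminal. The empty forest is allowed,
and isomorphic shapes are identified.

For $H=G$ or $H=\T$, let $M_\alpha[H](S,S')$ be the number of locally injective
homomorphisms $\alpha\to H$ that send the row terminals to $S$ and the column
terminals to $S'$. All row and column sums are at most $d^{|\alpha|}$, so
\begin{equation}\label{eq:trivial}
\norm{M_\alpha[H]}\le d^{|\alpha|}.
\end{equation}
A \emph{combination of size $L$} is a formal sum
$M=\sum_{|\alpha|\le L}c_\alpha M_\alpha$. A shape is a subdivision of one of
boundedly many marked forests with at most $4D$ edges. Hence there are at most
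$C(L+1)^{4D}$ shapes with $|\alpha|\le L$.

\begin{lemma}[Products]\label{lem:prod}
For shapes $\alpha,\beta$ there is a combination $M$ of size $|\alpha|+|\beta|$ such
that $M_\alpha[H]M_\beta[H]=M[H]$, both for $H=\T$ and for every $d$-regular $H$ of
girth above $|\alpha|+|\beta|$.
\end{lemma}

\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

Let $\cH$ be the space of square-summable vectors that are invariant under
reordering of tuples and supported on tuples with distinct vertices. We identify
a family $(F_S)$, indexed by monomials with $|S|\le D$, with the vector
$F\in\cH$ that equals $F_S/|S|!$ on each ordering of $S$. Let $\Pi$ be the
orthogonal projection onto $\cH$. Permuting positions and forcing vertices to
coincide are both given by shapes without edges. By inclusion--exclusion, $\Pi$ is
a combination of size zero, and so is the identity.

Let $\cT_L$ be the finite set of types of nonempty monomials with at most $D$
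literals and at most $L$ edges. For $\tau\in\cT_L$ and $F\in\cH$ on $G$, define
\begin{equation}\label{eq:partial}
(\partial_\tau F)_S=\frac1{\sqrt n}\sum_{U}F_{S\cup U}.
\end{equation}
The sum is over monomials $U$ of type $\tau$ that share no vertex with $S$, and
$F_{S\cup U}=0$ if $|S\cup U|>D$. These operators will account for the trivial
eigenvalue $d$ of $G$, which has no counterpart on $\T$.

For a connected shape $\alpha$, let $\alpha_{\rm r}$ and $\alpha_{\rm c}$ be the
subtrees spanned by its row and column terminals. Its \emph{weight} is
\[
w(\alpha)=b^{(|\alpha|-|\alpha_{\rm r}\cap\alpha_{\rm c}|)/2}.
\]
The weight of a general shape is the product of the weights of its components.
Thus $w(\alpha)\le b^{|\alpha|/2}$.

\begin{lemma}[Norms of Shapes]\label{lem:norm}
Every shape satisfies $\norm{M_\alpha[\T]}\le C(|\alpha|+1)^Dw(\alpha)$. For each
$L$ there is $\eta>0$ such that, if $G$ is $(2L,\eta)$-good, $|\alpha|\le L$ and
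$F\in\cH$, then
\[
\norm{M_\alpha[G]F}\le C(|\alpha|+1)^Dw(\alpha)\norm F
 +C_L\sum_{\tau\in\cT_L}\norm{\partial_\tau F}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\begin{lemma}[Recovering the Coefficients]\label{lem:coef}
Every combination $M=\sum c_\alpha M_\alpha$ of size $L$ satisfies
\[
\sum_\alpha|c_\alpha|\,w(\alpha)\le C(L+1)^C\norm{M[\T]}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

Together, the two lemmas bound a combination on $G$ by its norm on $\T$. Apart from
the terms $\partial_\tau F$, the loss is only polynomial in its size.

\subsection{Transfer via Polynomial Filtering}\label{sec:transfer}

A combination is \emph{symmetric} if its coefficients are unchanged when row and
column terminals are exchanged.

\begin{theorem}[Transfer of Positivity]\label{th:transfer}
Let $M$ be a symmetric combination, and let $0<c\le1$. Suppose that
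$\langle F,M[\T]F\rangle\ge c\norm F^2$ for all $F\in\cH$ on $\T$. Then there are
$L$, $\eta>0$ and $C'$ such that, on every $(2L,\eta)$-good graph and for all
$F\in\cH$,
\[
\langle F,M[G]F\rangle\ge\frac c4\norm F^2-C'\sum_{\tau\in\cT_L}\norm{\partial_\tau F}^2 .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

The constant $C'$ may be very large. We only need that $C'$ and $|\cT_L|$ do not
depend on $n$.

\subsection{The Planted Moment Matrix}\label{sec:planted}

We first add noise to the model. For $0<\delta<1$, the process $\mu_\delta$ is
obtained in two steps. First, delete each edge of $\T$ independently with
probability $\delta$, and colour each remaining component by the restriction of its
own independent sample of $\mu$. Second, replace each colour by a uniform one,
independently with probability $\delta$.

\begin{lemma}[Decay of Cumulants]\label{lem:decay}
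Let $\mu$ be edge-Markov with $b\,\theta(\mu)^2\le1$, and let $\sk_\infty$ be the
table of cumulants of $\mu_\delta$. There is $0<\vartheta<b^{-1/2}$ such that
$|\sk_\infty(\tau)|\le C\vartheta^{|\tau|}$ for all types $\tau$.
\end{lemma}

\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\begin{lemma}[Moment Matrix of a Table]\label{lem:table}
For each table $\sk$ of range $L$ there is a symmetric combination $M_\sk$ of size
$2D^2L$, whose coefficients are polynomials in the entries of $\sk$, with the
following property. If $H=\T$ or $H$ has girth above $4DL$, then for finitely
supported $F\in\cH$,
\[
E_\sk\Big(\sum_SF_S\,\wick{\chi_S}\Big)^2=\langle F,M_\sk[H]F\rangle ,
\]
where the Wick products are those of $E_\sk$.
\end{lemma}

\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

Let $\sk_R$ agree with $\sk_\infty$ on types with at most $R$ edges, and vanish on
the others.

\begin{lemma}[Positivity after Truncation]\label{lem:trunc}
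Under the assumptions of Lemma~\ref{lem:decay}, there is $0<c\le1$ such that
$\langle F,M_{\sk_R}[\T]F\rangle\ge c\norm F^2$ for all large $R$ and all
$F\in\cH$.
\end{lemma}

\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

This is where the KS threshold enters. A shape has coefficient of order
$\vartheta^{|\alpha|}$ and norm at most about $b^{|\alpha|/2}$, so large shapes are
negligible when $\vartheta\sqrt b<1$.

\section{The Threshold for Sum-of-Squares}\label{sec:main}

\subsection{Deriving the Threshold}

It remains to remove the negative term in Theorem~\ref{th:transfer}. We do so by
averaging over random perturbations of the table of order $n^{-1/2}$, as listed in
Algorithm~\ref{alg}. Such a perturbation hardly changes the moment matrix. However,
the Wick coefficients $F$ of a fixed function become a polynomial in the
perturbation, and its partial derivatives are exactly the vectors
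$\partial_\tau F$. On a wide cube, a polynomial of bounded degree is much larger
than its derivatives in mean square.

\begin{algorithm}[tb]
\caption{Pseudo-expectation from Truncated Cumulants}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} Graph $G$, process $\mu$, level $D$, noise $\delta$,
ranges $R\le L$, width $K$.
\STATE 1. Form the table $\sk_R$ of cumulants of $\mu_\delta$, truncated at $R$ edges.
\STATE 2. For $\xi\in[-K,K]^{\cT_L}$, form the table $\sk^\xi$ by adding
$\xi_\tau/\sqrt n$ to $\sk_R(\tau)$ for each $\tau\in\cT_L$.
\STATE 3. Define $E_\xi=E_{\sk^\xi}$ on $G$ by \eqref{eq:mom}.
\STATE {\bfseries Output:} The average $\pE$ of $E_\xi$ over uniform $\xi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sum-of-Squares Stops at the KS Threshold]\label{th:main}
Let $d\ge3$, and let $\mu$ be an edge-Markov process on the $d$-regular tree.
\begin{enumerate}
\item Suppose $(d-1)\theta(\mu)^2\le1$. For all $r$, $D\ge N_r$ and $\epsilon>0$
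there are $g$ and $\eta>0$ such that every $(g,\eta)$-good graph has a level-$D$
pseudo-expectation that $(r,\epsilon)$-simulates $\mu$.
\item Suppose $(d-1)\theta(\mu)^2>1$. There are $r$, $g$ and $\epsilon,\eta>0$ such
that no $(g,\eta)$-good graph has a level-$N_r$ pseudo-expectation that
$(r,\epsilon)$-simulates $\mu$.
\end{enumerate}
Both conclusions also hold with high probability for a uniformly random
$d$-regular graph.
\end{theorem}

\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

Statement 1 is our main result. Statement 2 follows the non-backtracking argument
of \citet{bmr}, and is included to show sharpness.

\subsection{Values in Special Cases}

We define three values by maximising over level-$D$ pseudo-expectations. For
$\Sigma=\{\pm1\}$, let $\mathrm{cut}_D$ be the maximum of the fraction of edges cut,
and let $\mathrm{bis}_D$ be the maximum of
$\frac1n\pE\,x^\top(A-\frac dn\one\one^\top)x$. At level one, the latter is the
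bisection SDP studied by \citet{ms} and \citet{fm}. For $\Sigma=\{0,1\}$, let
$\mathrm{ind}_D$ be the maximum of $\frac1n\sum_v\pE x_v$, subject to
$\pE[x_ux_vh]=0$ for all edges $uv$ and all $h$ of degree at most $2D-2$.

\begin{corollary}[Regular Graphs]\label{cor:reg}
Fix $d\ge3$ and $D\ge1$, and put $\lambda_*=2\sqrt{d-1}$. Let $s$ be the largest
integer $s\le\lambda_*$ with $s\equiv d\pmod 2$, and let
$s'=\lfloor\lambda_*\rfloor$. With high probability for random $d$-regular graphs,
and along every sequence of $d$-regular graphs with growing girth and
$\lambda(G)\le\lambda_*+o(1)$,
\begin{alignat*}{2}
\frac12+\frac s{2d}-o(1)&\le\mathrm{cut}_D&&\le\frac12+\frac{\lambda_*}{2d}+o(1),\\
s-o(1)&\le\mathrm{bis}_D&&\le\lambda_*+o(1),\\
\frac{s'}{d+s'}-o(1)&\le\mathrm{ind}_D&&\le\frac{\lambda_*}{d+\lambda_*}+o(1).
\end{alignat*}
If $D\ge d+1$, the upper bound on $\mathrm{cut}_D$ improves by $\gamma^2/(4d^2)$,
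where $\gamma$ is the distance from $\lambda_*$ to $d+2\mathbb Z$.
\end{corollary}

\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

The two bounds on $\mathrm{cut}_D$ differ by less than $1/d$. We have $\gamma=0$
exactly when $d-1$ is an odd square, so these are exactly the degrees at which no
constant level improves the spectral bound for cuts. The bounds on
$\mathrm{ind}_D$ agree whenever $d-1$ is a square. For example, at every constant
level, $\mathrm{cut}_D\to4/5$ for $d=10$ and $\mathrm{ind}_D\to4/9$ for $d=5$.

\begin{corollary}[Erd\H os--R\'enyi Graphs]\label{cor:er}
There are absolute constants $d_0$ and $C_0$ such that, for all fixed $d\ge d_0$
and $D\ge1$, the graph $G(n,d/n)$ satisfies with high probability
\[
\mathrm{cut}_D\ge\frac12+\frac{1-C_0d^{-1/3}}{\sqrt d},
\qquad
\mathrm{ind}_D\ge\frac{2-C_0d^{-1/3}}{\sqrt d}.
\]
\end{corollary}

\begin{proof}
See Appendix~\ref{appB}.
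\end{proof}

Level one already gives $\mathrm{cut}_1\le\frac12+(1+o_d(1))/\sqrt d$ \citep{ms}, so
the constant for cuts is sharp. The true maximum cut fraction is
$\frac12+(P_*+o_d(1))/\sqrt d$, with $P_*\approx0.763$ \citep{dms}.

\section{Conclusion}

Theorem~\ref{th:main} identifies the KS threshold as the exact limit of
constant-level SoS for refuting edge-Markov models on random regular graphs.
Corollaries~\ref{cor:reg} and~\ref{cor:er} turn this into lower bounds for cuts,
bisections and independent sets. The main tool, Theorem~\ref{th:transfer}, reduces
positivity on a nearly Ramanujan graph to positivity on the tree.

Several questions are not settled here. We do not track the dependence on $D$, so
we obtain nothing for levels such as $n^{\Omega(1)}$. Our pseudo-expectations meet
global constraints, such as balance, in mean square and not as exact identities.
For colouring models they likewise allow an arbitrarily small fraction of
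monochromatic edges. For general $d$, the values in Corollary~\ref{cor:reg} are
located only within the stated intervals. Finally, Lemma~\ref{lem:prod} uses
regularity, and we do not obtain the exact threshold for $G(n,d/n)$ at fixed $d$.

\appendix

\section{Proofs for Section~\ref{sec:blocks}}\label{appA}

We begin with two elementary facts.

\paragraph{Counting extensions.}
Take a tree of maximum degree at most $d$ with at most $2D$ leaves. Fix a locally
injective map of a nonempty subtree into a $d$-regular graph. If $j$ edges remain,
the number of locally injective extensions lies between $b^j/C$ and $Cb^j$. To see
this, add the edges one at a time. Each step has between $1$ and $d$ choices. It has
exactly $b$ choices if the vertex of attachment currently has degree one, and this
fails in at most $2D+1$ steps.

\paragraph{Non-backtracking walks.}
Let $B$ act on functions of the directed edges of $G$ by
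$(Bf)(u,v)=\sum_{v'\sim v,\,v'\ne u}f(v,v')$. For each $L$ there is $\eta>0$ such
that $\lambda(G)\le2\sqrt b+\eta$ implies
\begin{equation}\label{eq:nb}
\Big\lVert B^j-\frac{b^j}{nd}\one\one^\top\Big\rVert\le2b(j+1)\,b^{j/2},
\qquad 0\le j\le L.
\end{equation}
We recall the argument; see \citet{lp}. For an eigenvector $\psi\perp\one$ of $A$
with eigenvalue $\lambda$, the functions $(u,v)\mapsto\psi(u)$ and
$(u,v)\mapsto\psi(v)$ span a $B$-invariant plane. On it $B$ has characteristic
polynomial $z^2-\lambda z+b$. Orthogonal eigenvectors give orthogonal planes. On the
orthogonal complement of these planes and of $\one$, we have $(Bf)(u,v)=-f(v,u)$.
Let $\rho\ge\sqrt b$ be the largest modulus of a root. Since $\norm B\le b$,
triangularising each plane bounds the left side of \eqref{eq:nb} by
$\rho^j+jb\rho^{j-1}$. Finally, $(\rho/\sqrt b)^L\le2$ for small $\eta$.

\subsection{Proof of Lemma~\ref{lem:prod}}

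\begin{proof}
The product is zero unless the column terminals of $\alpha$ and the row terminals of
$\beta$ have the same sequence of labels. In that case, glue $\alpha$ to $\beta$
along these terminals to get a graph $\Gamma$. Keep the row terminals of $\alpha$ and
the column terminals of $\beta$. Every component of $\Gamma$ carries terminals of both
kinds. The entries of the product count homomorphisms $\Gamma\to H$ that are locally
injective on $\alpha$ and on $\beta$.

Given such a homomorphism, identify two vertices of $\Gamma$ if they lie in the same
component and have the same image, and merge parallel edges. By the girth assumption
the quotient is a forest, of maximum degree at most $d$. Conversely, consider any
identification within components whose quotient $\Gamma'$ is such a forest, and whose
quotient map is locally injective on $\alpha$ and $\beta$. The list of these
identifications does not depend on $H$. The homomorphisms giving this identification
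correspond to the homomorphisms $\Gamma'\to H$ that are injective on each component.
By the girth assumption, these are exactly the locally injective ones.

Finally, repeatedly remove from $\Gamma'$ a leaf that carries no terminal. If its
neighbour has degree $j$ before the removal, the leaf has $d-j+1$ possible images,
whatever the rest of the map is. We end with a fixed multiple of a shape matrix with
at most $|\alpha|+|\beta|$ edges.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:norm}}

\begin{proof}
Choose $\eta$ as in \eqref{eq:nb}. First let $\alpha$ be connected. Let $\one_{\rm r}$
and $\one_{\rm c}$ be the indicators of the tuples in $G$ that have the type of its
row terminals and of its column terminals. Each has at most $C_Ln$ nonzero entries.
We claim that
\begin{equation}\label{eq:split}
M_\alpha[G]=M^0_\alpha+\frac{\zeta_\alpha}{n}\one_{\rm r}\one_{\rm c}^\top,
\qquad
\norm{M^0_\alpha}\le C(|\alpha|+1)w(\alpha),\qquad|\zeta_\alpha|\le C_L.
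\end{equation}

Suppose that $\alpha_{\rm r}$ and $\alpha_{\rm c}$ share a vertex, so that their union
is $\alpha$. A row tuple determines the map on $\alpha_{\rm r}$. By the extension
count, the row sums are at most $Cb^{|\alpha|-|\alpha_{\rm r}|}$. Similarly, the column
sums are at most $Cb^{|\alpha|-|\alpha_{\rm c}|}$. The two exponents add up to
$|\alpha|-|\alpha_{\rm r}\cap\alpha_{\rm c}|$. The Schur test gives \eqref{eq:split}
with $\zeta_\alpha=0$.

Otherwise, $\alpha$ consists of the two subtrees and a path of $j\ge1$ edges from a
vertex $u\in\alpha_{\rm r}$ to a vertex $v\in\alpha_{\rm c}$. Let $X(S,e)=1$ if $S$ has
the row type and the directed edge $e$ leaves the image of $u$ without lying in the
image of $\alpha_{\rm r}$. Let $X(S,e)=0$ otherwise. Define $Y$ in the same way for
column tuples and edges that enter the image of $v$. Then
\[
M_\alpha[G]=XB^{j-1}Y^\top .
\]
The row sums of $X$ are at most $d$, and its column sums are at most
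$Cb^{|\alpha_{\rm r}|}$. So $\norm X\le Cb^{|\alpha_{\rm r}|/2}$, and likewise
$\norm Y\le Cb^{|\alpha_{\rm c}|/2}$. By regularity, $X\one$ and $Y\one$ are multiples
of $\one_{\rm r}$ and $\one_{\rm c}$, with factors at most $d$. Now \eqref{eq:nb} gives
\eqref{eq:split}.

For general $\alpha$, the matrix $M_\alpha$ is the tensor product of the matrices of
its at most $D$ components, up to reordering of positions. Expand this product using
\eqref{eq:split}. The term made only of factors $M^0$ has norm at most
$C(|\alpha|+1)^Dw(\alpha)$. Every other term first contracts some positions of $F$ with
a vector $n^{-1/2}\one_{\rm c}$, and then applies an operator of norm at most $C_L$.
Since $F\in\cH$, the contraction is zero if the column type repeats a vertex. Otherwise
it is a bounded multiple of one block of $\partial_\tau F$, where $\tau\in\cT_L$ is that
type with the order forgotten. This proves the bound on $G$.

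For the bound on $\T$, take a connected $\alpha$ and two finitely supported vectors. By
Lemma~\ref{lem:good}, there are $(g,\eta)$-good graphs with $g$ arbitrarily large. Copy
the vectors into a large ball of such a graph. The bilinear form of $M_\alpha$ is
unchanged, and the contribution of the last term of \eqref{eq:split} tends to zero as
$n\to\infty$. Hence $\norm{M_\alpha[\T]}\le C(|\alpha|+1)w(\alpha)$. Tensor products
give the general case.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:coef}}

\begin{proof}
We first show that for each connected $\alpha$ there are finite sets
$\mathcal S,\mathcal S'$ of tuples in $\T$ such that
\begin{equation}\label{eq:rect}
M_\alpha[\T](S,S')=1\ \text{ on }\mathcal S\times\mathcal S',
\qquad|\mathcal S||\mathcal S'|\ge w(\alpha)^2/C .
\end{equation}
Define a subtree $\alpha_0$ as follows. If $\alpha_{\rm r}$ and $\alpha_{\rm c}$ meet,
it consists of their intersection and all edges that touch it. At most $2D$ edges are
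added, since they lead to distinct leaves. If they do not meet, $\alpha_0$ is one edge
of the path between them. Fix an embedding of $\alpha_0$ in $\T$.

In both cases, the rest of $\alpha$ consists of branches that hang from distinct leaves
of $\alpha_0$, and each branch carries terminals of only one kind. The embedding can
therefore be extended to the row branches and to the column branches independently.
Every pair of choices gives a locally injective map. Let $\mathcal S$ and $\mathcal S'$
be the sets of tuples obtained. Distinct extensions give distinct tuples, because every
leaf carries a terminal. The extension count now gives \eqref{eq:rect}.

For a shape $\alpha$ with $j$ components and $|\alpha|\le L$, do this for each component.
Place the resulting $j$ clusters at mutual distance more than $L$, and take product
sets. Then \eqref{eq:rect} still holds. Let $\beta$ have at most $j$ components and
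$|\beta|\le L$, and suppose that $M_\beta[\T]$ is nonzero somewhere on
$\mathcal S\times\mathcal S'$. Each component of $\beta$ has all its terminals in one
cluster. So there is exactly one component for each cluster, and it is the tree spanned
by the terminals there. Hence $\beta=\alpha$.

Let $M_j$ be the part of $M$ made of shapes with at most $j$ components, so that $M_D=M$.
Testing $M_j[\T]$ against the indicators of $\mathcal S$ and $\mathcal S'$ gives
\[
|c_\alpha|\,w(\alpha)\le C\norm{M_j[\T]}
\qquad\text{for every $\alpha$ with $j$ components.}
\]
By Lemma~\ref{lem:norm} and the bound on the number of shapes, this implies
$\norm{M_{j-1}[\T]}\le C(L+1)^{5D}\norm{M_j[\T]}$. Iterate from $j=D$ downwards, and sum
over shapes.
\end{proof}

\subsection{Proof of Theorem~\ref{th:transfer}}

\begin{proof}
Put $W=\Pi M\Pi+I-\Pi$. By Lemma~\ref{lem:prod}, this is a combination, of some size
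$L_0\ge1$. The operator $W[\T]$ is symmetric, with spectrum in $[c,c_1]$ for some $c_1$.
Let $p_m$ be the Taylor polynomial of degree $m$ of $\sqrt{t-c/2}$ at $t=c_1$. The
radius of convergence is $c_1-c/2>c_1-c$. So there are $C_1$ and $\gamma_1>0$ with
\[
\sup_{t\in[c,c_1]}\big|t-c/2-p_m(t)^2\big|\le C_1e^{-\gamma_1m}.
\]
By Lemma~\ref{lem:prod}, there is a combination $Z=\sum z_\alpha M_\alpha$ of size
$L=2mL_0$ such that
\begin{equation}\label{eq:sos}
W[H]=\tfrac c2I+p_m(W[H])^2+Z[H],
\end{equation}
both for $H=\T$ and for every $H$ of girth above $2L$. On the tree,
$\norm{Z[\T]}\le C_1e^{-\gamma_1m}$. Lemmas~\ref{lem:norm} and~\ref{lem:coef} then give,
on a $(2L,\eta)$-good graph and for $F\in\cH$,
\[
\norm{Z[G]F}\le C_1e^{-\gamma_1m}\Big(C(L+1)^C\norm F
 +C_L\sum_{\tau\in\cT_L}\norm{\partial_\tau F}\Big).
\]
Here $C$ does not depend on $m$. Fix $m$ so large that the coefficient of $\norm F$ is
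at most $c/8$. This fixes $L$, and then $\eta$.

The matrix $W[G]$ is symmetric, so the square in \eqref{eq:sos} is positive
semidefinite. For $F\in\cH$ we have $\langle F,M[G]F\rangle=\langle F,W[G]F\rangle$.
Hence, for a constant $C_2$,
\[
\langle F,M[G]F\rangle\ge\frac{3c}8\norm F^2-C_2\norm F\sum_{\tau\in\cT_L}\norm{\partial_\tau F}.
\]
The inequality of arithmetic and geometric means completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:decay}}

\begin{proof}
The literals of a monomial lie at distinct vertices. So the second noise step only
replaces each $\chi_a$ by another bounded function, and it suffices to treat the first
step.

By the edge-Markov property, that process can be generated outwards from a root. Each
vertex holds a colouring of its star, namely the restriction of the sample of $\mu$ used
for its component. Along an edge, the parent passes on its pair of colours for that
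edge. With probability $\delta$ the pair is replaced by a fresh sample from $\pi$. The
child then draws its star from $\mu$, conditionally on the pair that it received.

Put $J=\one\pi^\top$ and $N=J+(1-\delta)(I-J)$. Along a path of $j$ edges, the transition
matrix from the first pair sent to the last pair received is
\[
N(PN)^{j-1}=J+\Delta,\qquad\Delta=(1-\delta)^j(I-J)(P-J)^{j-1}.
\]
Choose $\vartheta$ with $(1-\delta)\theta(\mu)<\vartheta<b^{-1/2}$. Then
$\norm\Delta\le C\vartheta^j$ and $\Delta\one=0$.

Root the tree of $\tau$ at a marked vertex. Its marked vertices and branch points cut it
into at most $4D$ paths, with matrices $J+\Delta_1,\dots,J+\Delta_m$. All joint moments
of the literals, and hence their cumulant, are polynomials in
$(\Delta_1,\dots,\Delta_m)$. These polynomials come from a finite list that does not
depend on the lengths of the paths.

Regard each $\Delta_i$ as a free variable in the space of matrices with zero row sums. If
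$\Delta_i=0$, all moments factor across the $i$th path. There are marked vertices on both
sides of that path, so the cumulant vanishes. Thus, in linear coordinates on these
spaces, every term of the cumulant contains a coordinate of every $\Delta_i$. As the
actual $\Delta_i$ are bounded, the cumulant is at most
$C\prod_i\norm{\Delta_i}\le C\vartheta^{|\tau|}$ in absolute value.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:table}}

\begin{proof}
The blocks in \eqref{eq:wick} may contain two literals at the same vertex, so we need the
cumulants of arbitrary tuples $U$ of $m\le2D$ literals. If two literals $f,f'$ share a
vertex, apply \eqref{eq:ls} and expand $ff'$ in the basis $\chi_a$. Every cumulant on the
right has fewer arguments. A constant argument gives zero unless it is the only argument.
In each product, the two factors share a vertex and together cover the vertices of $U$.
So their values of $\ell$ add up to at least $\ell(U)$. Induction on $m$ gives three facts.
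\begin{enumerate}
\item[(a)] If $\sk$ has range $L$, then $\kappa(U)=0$ whenever $\ell(U)>(m-1)L$.
\item[(b)] If the girth exceeds $2\ell(U)$, then $\kappa(U)$ is a polynomial in the entries
$\sk(\tau)$ with $|\tau|\le\ell(U)$. The polynomial depends only on the type of $U$.
\item[(c)] If $|\sk(\tau)|\le C_1\vartheta^{|\tau|}$ for all $\tau$, with $\vartheta\le1$,
then $|\kappa(U)|\le C_2\vartheta^{\ell(U)}$. Here $C_2$ depends only on $C_1$, $D$ and the
basis.
\end{enumerate}
For a shape $\alpha$, let $c_\alpha(\sk)$ be the product, over its components, of the
cumulant of the terminals of the component. Put $M_\sk=\sum_\alpha c_\alpha(\sk)M_\alpha$.
This is symmetric. By (a), only components with at most $2DL$ edges occur, so it has size
$2D^2L$.

Suppose the girth exceeds $4DL$. A locally injective map of such a component is an
embedding onto the tree spanned by the images of its terminals, and it is determined by
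those images. Hence each two-sided partition with a nonzero contribution to
\eqref{eq:wick} corresponds to exactly one shape with $M_\alpha(S,S')=1$, and conversely.
So \eqref{eq:wick} equals $M_\sk[H](S,S')$, and the lemma follows by bilinearity.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trunc}}

\begin{proof}
On $\T$, facts (b) and (c) and the expansion into shapes also hold for $\sk_\infty$. By
Lemma~\ref{lem:decay} and (c), we have $|c_\alpha(\sk_R)|\le C\vartheta^{|\alpha|}$
uniformly in $R\le\infty$. By (b), $c_\alpha(\sk_R)=c_\alpha(\sk_\infty)$ when
$|\alpha|\le R$. Lemma~\ref{lem:norm} shows that the series for
$M_\infty=M_{\sk_\infty}[\T]$ converges in norm, and that
\[
\norm{M_{\sk_R}[\T]-M_\infty}\le C\sum_{j>R}(j+1)^{5D}(\vartheta\sqrt b)^j\longrightarrow0 .
\]
It therefore suffices to show that $\norm F\le C\norm h_2$ for finitely supported $F$,
where $h=\sum_SF_S\wick{\chi_S}$ and $\norm\cdot_2$ is the norm of $L^2(\mu_\delta)$.

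Let $F^{(j)}$ be the part of $F$ on monomials with $j$ literals, and let $h^{(j)}$ be the
corresponding part of $h$. Suppose that $F^{(i)}=0$ for all $i>j$. Condition on the
colouring before the second noise step. The final colours are then independent, and each
takes every value with probability at least $\delta/q$. So the covariance matrix of
$(\chi_a(x_v))_{1\le a<q}$ is at least $c_0I$ at every vertex, for a constant $c_0>0$.

Expand $h$ in products of conditionally centred literals. Wick ordering and centring only
change terms of lower degree, so the coefficients of degree $j$ are still the $F_S$.
Products on different vertex sets are conditionally orthogonal. Hence
$\norm h_2^2\ge c_0^j\sum_{|S|=j}F_S^2$, that is, $\norm{F^{(j)}}\le C\norm h_2$. Since
$M_\infty$ is bounded, it follows that $\norm{h-h^{(j)}}_2\le C\norm h_2$. Apply the same
argument to $h-h^{(j)}$. After at most $D+1$ steps we get $\norm F\le C\norm h_2$.
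\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{appB}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
\emph{Statement 1: parameters.}
Choose $\delta\in(0,1)$ with $4\delta N_r\le\sqrt\epsilon/2$. Choose $c$ and $R\ge N_r$ by
Lemma~\ref{lem:trunc}. Apply Theorem~\ref{th:transfer} to $M_{\sk_R}$ to get $L$, $\eta$
and $C'$. Its conclusion survives an increase of $L$, so we may assume $L\ge R$. By
finite-dimensionality, there is $C_*$ such that $\int_{-1}^1(p')^2\le C_*\int_{-1}^1p^2$
for all polynomials $p$ of degree at most $D$. Choose $K$ with
\[
C'C_*|\cT_L|/K^2\le c/8 .
\]
Let $G$ be $(g,\eta)$-good with $g>4DL$. Since $n>g$, we can make $n$ as large as we need by
increasing $g$. Let $\pE$ be the output of Algorithm~\ref{alg}. Clearly $\pE1=1$.

\emph{Statement 1: positivity.}
Fix $h=\sum_{|S|\le D}h_S\chi_S$. By \eqref{eq:inv}, its coefficients in the Wick basis of
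$E_\xi$ are
\[
F_U(\xi)=\sum_{S\supseteq U}h_S\,E_\xi\chi_{S\setminus U}.
\]
By \eqref{eq:mom}, these are polynomials in $\xi$ of degree at most $D$. Also by
\eqref{eq:mom}, the derivative of $E_\xi\chi_S$ in $\xi_\tau$ is
$n^{-1/2}\sum E_\xi\chi_{S\setminus U'}$, summed over $U'\subseteq S$ of type $\tau$.
Comparing with \eqref{eq:partial} gives
\begin{equation}\label{eq:der}
\frac{\partial F(\xi)}{\partial\xi_\tau}=\partial_\tau F(\xi).
\end{equation}
By Lemma~\ref{lem:table}, $M_{\sk^\xi}$ has bounded size, and its coefficients are fixed
polynomials in $\xi/\sqrt n$. So \eqref{eq:trivial} gives
$\norm{M_{\sk^\xi}[G]-M_{\sk_R}[G]}\le c/8$ on the whole cube when $n$ is large.
Lemma~\ref{lem:table} and Theorem~\ref{th:transfer} now give
\[
E_\xi h^2\ge\frac c8\norm{F(\xi)}^2-C'\sum_{\tau\in\cT_L}\norm{\partial_\tau F(\xi)}^2 .
\]
Apply the definition of $C_*$ to each entry of $F$, as a function of $\xi_\tau/K$. By
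\eqref{eq:der}, the average of $\norm{\partial_\tau F(\xi)}^2$ over the cube is at most
$C_*/K^2$ times the average of $\norm{F(\xi)}^2$. The choice of $K$ gives $\pE h^2\ge0$.

\emph{Statement 1: local statistics.}
Let $\phi$ have radius $r$, and put $\psi_v=\phi_v-\mu_\delta(\phi)$. Every monomial inside
a ball of radius $r$ has $\ell\le N_r\le R$. Hence $E_\xi\psi_v=O(n^{-1/2})$, uniformly in
$\phi$, $v$ and $\xi$. If $u$ and $v$ are at distance more than $2r+L$, no block with a
nonzero cumulant meets both balls. Then
$E_\xi[\psi_u\psi_v]=E_\xi\psi_u\,E_\xi\psi_v=O(1/n)$. Each of the other $O(n)$ pairs
contributes $O(1)$. Therefore
\[
\pE(\phi_G-\mu_\delta(\phi))^2=O(1/n).
\]
The noise affects a given ball with probability at most $2\delta N_r$, so
$|\mu_\delta(\phi)-\mu(\phi)|\le\sqrt\epsilon/2$. The triangle inequality for the seminorm
proves Statement 1.

\emph{Statement 2.}
There is a complex vector $f$ with $Pf=zf$, $|z|>b^{-1/2}$, $\pi^\top f=0$ and
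$\pi^\top|f|^2=1$. Extend $f$ by zero to $\Sigma^2$, and put $y_{(u,v)}=f(x_u,x_v)$ for each
directed edge. For $j\ge1$ consider
\[
\bar y=\frac{\one^\top y}{nd},\qquad\frac{\norm y^2}{nd},\qquad\frac{y^*B^jy}{nd\,b^j}.
\]
When the girth is large, their real and imaginary parts are bounded multiples of averages
$\phi_G$ of statistics of radius $r=j+1$. Their means under $\mu$ are $0$, $1$ and $z^j$.
The matrix $\pE[yy^*]$ is positive semidefinite, so \eqref{eq:nb} gives, for small $\eta$,
\[
\Big|\pE\frac{y^*B^jy}{nd\,b^j}\Big|\le\pE|\bar y|^2+2b(j+1)b^{-j/2}\,\pE\frac{\norm y^2}{nd}.
\]
If $\pE$ $(r,\epsilon)$-simulates $\mu$, this yields
$|z|^j\le2b(j+1)b^{-j/2}+O(\sqrt\epsilon)$. This is false if we take $j$ large and then
$\epsilon$ small.

\emph{Random graphs.}
By Lemma~\ref{lem:good}, $G$ differs in $o(n)$ edges from a good graph $G'$. Then
$\phi_G-\phi_{G'}$ is $1/n$ times a sum of $o(n)$ functions, each bounded by one and
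depending on at most $N_r$ coordinates. Each of these has seminorm at most one, under any
pseudo-expectation of level at least $N_r$. So an $(r,\epsilon)$-simulation on either graph
is an $(r,\epsilon+o(1))$-simulation on the other, and both statements carry over.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:reg}}

\begin{proof}
For the lower bounds, use the equitable models with matrices
\[
\frac12\begin{pmatrix}d-s&d+s\\d+s&d-s\end{pmatrix},\qquad
\frac12\begin{pmatrix}d+s&d-s\\d-s&d+s\end{pmatrix},\qquad
\begin{pmatrix}0&d\\s'&d-s'\end{pmatrix}.
\]
Their nontrivial eigenvalues are $-s$, $s$ and $-s'$. By Lemma~\ref{lem:eq},
Theorem~\ref{th:main} applies to each of them with $r=1$, level $(d+1)D$ and any
$\epsilon>0$.

In the first model, a fraction $\frac12+\frac s{2d}$ of the edges is cut. In the second,
$x_v$ has mean zero and $x_v\sum_{u\sim v}x_u=s$. So
$\frac1n\pE\,x^\top Ax\ge s-d\sqrt\epsilon$, and the penalty term is at most $d\epsilon$. In
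the third, call the first colour $1$. Its class is an independent set of density
$s'/(d+s')$. Put $y_v=x_v\prod_{u\sim v}(1-x_u)$. Then $h\mapsto\pE h(y)$ is a level-$D$
pseudo-expectation that meets the independence constraints exactly. Since $y=x$ under
$\mu$, its value is at least $s'/(d+s')-\sqrt\epsilon$.

The upper bounds are the usual spectral ones. Put
$\lambda=\max(\lambda(G),\lambda_*)=\lambda_*+o(1)$. The cut fraction is
$\frac12-x^\top Ax/(2dn)$, and $A\succeq-\lambda I$. Also
$A-\frac dn\one\one^\top\preceq\lambda I$. For independent sets with value $a$, the inequality
$A\succeq\frac{d+\lambda}n\one\one^\top-\lambda I$ gives $0\ge(d+\lambda)a^2-\lambda a$.

For the last claim, each entry of $(A+\lambda I)x$ depends on $d+1$ coordinates, and has
absolute value at least $\gamma-o(1)$ on $\{\pm1\}^n$. Since
$(A+\lambda I)^2\preceq2d(A+\lambda I)$, at level $d+1$ we get
$\pE\,x^\top(A+\lambda I)x\ge(\gamma^2-o(1))n/(2d)$. This is the stated improvement.
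\end{proof}

\subsection{Proof of Corollary~\ref{cor:er}}

\begin{proof}
All implicit constants in this proof are absolute. Changing $t$ edges changes the level-$D$
number of cut edges by at most $t$. It changes $n\cdot\mathrm{ind}_D$ by at most $2t$, since
we can set the variables at the ends of new edges to zero.

Let $d'=\lceil d+d^{2/3}\rceil$, and let $H$ be the $d'$-regular configuration multigraph. By
Lemma~\ref{lem:good} and Corollary~\ref{cor:reg}, with high probability $H$ satisfies both
claimed bounds, for some absolute $C_0$.

We now thin $H$. Put $m=\sqrt{dd'}$. Independently of $H$, each vertex $v$ marks a uniformly
random set of $\min(Y_v,d')$ of its half-edges, where the $Y_v$ are independent Poisson
variables of mean $m$. Let $H'$ consist of the edges with both halves marked. As $d'-m$ is of
order $d^{2/3}$, we have $\E(Y_v-d')_+\le\beta$ for some $\beta=e^{-\Omega(d^{1/3})}$. Each
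half-edge is marked with the same probability $p=(m-O(\beta))/d'$.

Given $H$, each non-loop edge is kept with probability $p^2$, and disjoint edges are kept
independently. The pseudo-probability that an edge is cut lies in $[0,1]$. By Chebyshev's
inequality, an optimal pseudo-expectation for $H$ has the same cut fraction on $H'$ up to
$o(1)$. The independence constraints of $H$ imply those of $H'$. So $H'$ also satisfies both
bounds.

Given the set of half-edges that are kept, their matching is uniform. Hence $H'$ is a
configuration model given its degrees. Its empirical degree law converges to that of
$\mathrm{Bin}(\min(Y_v,d'),p)$. This law is within Wasserstein distance $O(\beta)$ of the law
of $\mathrm{Bin}(Y_v,m/d')$, which is Poisson with mean $d$.

The graph $G(n,d/n)$ can be coupled to differ in $o(n)$ edges from the multigraph with
$\lfloor dn/2\rfloor$ edges whose ends are independent and uniform. Given its degrees, this is
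also a configuration model, and its empirical degree law converges to the same Poisson law in
Wasserstein distance. After relabelling the vertices, the two degree sequences are at
$\ell^1$ distance $O(\beta n)$. Two half-edges can be added to or removed from a uniform
matching, keeping it uniform, by changing $O(1)$ pairs. So the two graphs can be coupled to
differ in $O(\beta n)$ edges. This changes both values by $O(\beta)$, which is absorbed into
$C_0$.
\end{proof}

\end{document}
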